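# A SHORT PROOF OF THE PARAMETRIZATION OF LOW-RANK 2-NORM APPROXIMANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a matrix with $d$ singular values larger than $\varepsilon$ and none equal to $\varepsilon$. A theorem of van der Veen describes all rank $d$ matrices within 2-norm distance $\varepsilon$ of $H$ by a linear fractional formula, whose parameter is a contraction with one zero block. We give a short, self-contained proof. If that block is left free, the formula runs through the whole ball of radius $\varepsilon$ around $H$, and the resulting rank is $d$ plus the rank of the block. This identity is read off from one block triangular matrix and gives both directions of the theorem at once. For $\varepsilon>0$, the argument extends, with a modified factorization, to singular values equal to $\varepsilon$.

**Key words.** low-rank approximation, $J$-unitary matrices, linear fractional transformations.

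**AMS subject classifications.** primary 47A58, secondary 15A60, 15A03.

## 1. Introduction

Let $H\in\mathbf C^{m\times n}$ have $d$ singular values larger than a tolerance $\varepsilon\ge0$. This paper is about the set of matrices $\hat H$ for which

$$
(a)\quad \|H-\hat H\|\le\varepsilon,\qquad\qquad (b)\quad \operatorname{rank}(\hat H)=d. \tag{1}
$$

Truncating the singular value decomposition (SVD) of $H$ gives one such matrix. Van der Veen [1, Theorem 3.3] found all of them, under the assumption that no singular value equals $\varepsilon$. He factors $[\varepsilon I\ \ H]\Theta=[A'\ \ B']$, where $\Theta$ is $J$-unitary and $A',B'$ have prescribed zero columns. The solutions of (1) are then the matrices

$$
\hat H=(B'-A'L)(\Theta_{22}-\Theta_{21}L)^{-1},
$$

where $\|L\|\le1$ and the upper right block $L_{12}$ is zero. (The parameter $L$ is called $S_L$ in [1].)

The proof in [1] treats the two directions in separate propositions. The harder one, Proposition A.2, shows that $L_{12}$ must vanish. It partitions two auxiliary matrices and the inverse of one of them, derives a second zero pattern for $[H^*\ \ I]\Theta$, and compares three row spaces by inclusions and a dimension count.

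All of these steps can be dropped. We leave $L_{12}$ free and observe that

$$
\operatorname{rank}(\hat H)=d+\operatorname{rank}(L_{12}). \tag{2}
$$

Sufficiency, necessity and the minimality of $d$ are immediate from (2). The only preparation is one elementary lemma, proved below, and no norm estimates for the blocks of $\Theta$ are needed. The existence of $\Theta$, obtained in [1] from an indefinite factorization and a $J$-unitary completion, is reduced to independent $2\times2$ rotations.

**Connections.** The theorem grew out of the Hankel-norm approximation theory of Dewilde and van der Veen [2]. It is also treated in their monograph [3], whose text was not available to us for comparison. The proof in [1] is the simplest earlier one that we know.

Most of our ingredients are not new. Lemma 2.1 is classical; see Kreĭn and Shmul'yan [4]. Viewing contractions through their graphs, and turning approximation constraints into dimension counts, is the method of Ball and Helton [5], surveyed in [6]. The contractivity calculation in section 2 and identity (8) below both occur in the appendix of [1]. Our construction of $\Theta$ is an explicit instance of the hyperbolic SVD [7]. The contribution here is to compute the rank in (8) exactly for every contraction, so that no separate converse is required. On related questions, De Moor and Golub [8] study rank minimization in matrix balls, and Floater, Manni, Sande and Speleers [9] characterize optimal subspaces for best 2-norm approximation.

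**Structure of the paper.** Section 2 contains the lemma. Section 3 constructs the factorization and proves the theorem. Section 4, which is not needed for that proof, allows singular values equal to $\varepsilon$.

**Notation.** We write $\|\cdot\|$ for the 2-norm, $(\cdot)^*$ for the conjugate transpose and $\mathcal R(\cdot)$ for the column span. A *contraction* is a matrix of norm at most 1. Blocks may be empty. The singular values $\sigma_1\ge\dots\ge\sigma_m$ of $H$ are the square roots of the eigenvalues of $HH^*$. For $\varepsilon=0$, the assumption that none equals $\varepsilon$ thus says that $H$ has full row rank, without which the factorization (5) cannot exist.

## 2. J-Unitary matrices

Put

$$
J=\begin{bmatrix}I_m&\\&-I_n\end{bmatrix},\qquad
\Theta=\begin{bmatrix}\Theta_{11}&\Theta_{12}\\ \Theta_{21}&\Theta_{22}\end{bmatrix},
$$

with matching block sizes. We call $\Theta$ *$J$-unitary* if $\Theta^*J\Theta=J$ or, equivalently, $\Theta J\Theta^*=J$. These matrices form a group, and they preserve $\|u\|^2-\|v\|^2$ for vectors $\left[\begin{smallmatrix}u\\ v\end{smallmatrix}\right]$ with $u\in\mathbf C^m$, $v\in\mathbf C^n$.

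**LEMMA 2.1.** *Let $\Theta$ be $J$-unitary. For every $m\times n$ contraction $L$, the matrix $G=\Theta_{22}-\Theta_{21}L$ is invertible, and $T=(\Theta_{11}L-\Theta_{12})G^{-1}$ satisfies*

$$
\Theta\begin{bmatrix}-L\\ I\end{bmatrix}=\begin{bmatrix}-T\\ I\end{bmatrix}G. \tag{3}
$$

*The map $L\mapsto T$ is a bijection of the set of $m\times n$ contractions onto itself.*

*Proof.* Put $P=\Theta_{11}L-\Theta_{12}$. For every $x$ we have $\Theta\left[\begin{smallmatrix}-Lx\\ x\end{smallmatrix}\right]=\left[\begin{smallmatrix}-Px\\ Gx\end{smallmatrix}\right]$, so

$$
\|Px\|^2-\|Gx\|^2=\|Lx\|^2-\|x\|^2\le0. \tag{4}
$$

If $Gx=0$, then $Px=0$ by (4), and $x=0$ because $\Theta$ is invertible. Hence $G$ is invertible, (3) holds, and (4) says that $T=PG^{-1}$ is a contraction.

By (3), $\Theta$ maps the graph $\mathcal R\left[\begin{smallmatrix}-L\\ I\end{smallmatrix}\right]$ onto the graph $\mathcal R\left[\begin{smallmatrix}-T\\ I\end{smallmatrix}\right]$. A matrix is determined by its graph, so the same construction applied to $\Theta^{-1}$ gives the inverse map. □

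## 3. Approximation theory

### 3.1. The factorization

We first show that the factorization of [1, Theorem 3.1] exists.

**THEOREM 3.1.** *Suppose that $d$ singular values of $H:m\times n$ exceed $\varepsilon\ge0$ and that none equals $\varepsilon$. Then some $J$-unitary $\Theta$ satisfies*

$$
[\varepsilon I_m\ \ H]\,\Theta=[A'\ \ B'],\qquad A'=[A\ \ 0_{m\times d}],\quad B'=[B\ \ 0_{m\times(n-d)}], \tag{5}
$$

*with $A:m\times(m-d)$, $B:m\times d$, and $[A\ \ B]$ invertible.*

*Proof.* Let $H=U\Sigma V^*$ be an SVD, with $U=[u_1\ \cdots\ u_m]$ and $V$ unitary. The $J$-unitary matrix $\operatorname{diag}(U,V)$ takes $[\varepsilon I\ \ H]$ to $[\varepsilon U\ \ U\Sigma]$. For $i\le\min(m,n)$, columns $i$ and $m+i$ are now $\varepsilon u_i$ and $\sigma_iu_i$. Multiply this pair by the hyperbolic rotation

$$
\frac1{\sqrt{1-t^2}}\begin{bmatrix}1&-t\\-t&1\end{bmatrix},\qquad t=\frac{\min(\varepsilon,\sigma_i)}{\max(\varepsilon,\sigma_i)}<1 .
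$$

This $J$-unitary operation annihilates the shorter column and leaves the longer one a nonzero multiple of $u_i$. Unpaired columns are $\varepsilon u_i\ne0$ if $m>n$, and zero if $m<n$.

The last $n$ columns now form $[B\ \ 0]$, where $B$ consists of nonzero multiples of $u_1,\dots,u_d$. The first $m$ form $[0\ \ A]$, where $A$ consists of nonzero multiples of $u_{d+1},\dots,u_m$. A permutation of the first $m$ columns is $J$-unitary and gives (5). □

The SVD serves only to prove existence. What follows holds for every factorization (5), including those computed by the Schur algorithm of [1].

### 3.2. Parametrization of all approximants

Partition an $m\times n$ matrix $L$ as

$$
L=\begin{bmatrix}L_{11}&L_{12}\\ L_{21}&L_{22}\end{bmatrix},\qquad L_{11}:(m-d)\times d,\quad L_{12}:(m-d)\times(n-d).
$$

The last sentence of the next theorem, together with (7), is [1, Theorem 3.3].

**THEOREM 3.2.** *Let $H$ and $\varepsilon$ be as in theorem 3.1, and fix any factorization (5). As $L$ runs through the $m\times n$ contractions,*

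$$
\hat H=(B'-A'L)(\Theta_{22}-\Theta_{21}L)^{-1} \tag{6}
$$

*is well defined and runs through all matrices with $\|H-\hat H\|\le\varepsilon$, each exactly once if $\varepsilon>0$. Moreover,*

$$
H-\hat H=\varepsilon(\Theta_{11}L-\Theta_{12})(\Theta_{22}-\Theta_{21}L)^{-1} \tag{7}
$$

*and $\operatorname{rank}(\hat H)=d+\operatorname{rank}(L_{12})$. In particular, no matrix within distance $\varepsilon$ of $H$ has rank below $d$, and those of rank $d$ are exactly the matrices (6) with $\|L\|\le1$ and $L_{12}=0$.*

*Proof.* Multiply (3) on the left by $[\varepsilon I\ \ H]$ and use (5):

$$
B'-A'L=(H-\varepsilon T)\,G. \tag{8}
$$

Thus (6) says that $\hat H=H-\varepsilon T$, which is (7). By lemma 2.1, $T$ runs once through all contractions, which proves the first assertion. Next, the zero columns of $A'$ and $B'$ give

$$
\hat HG=[\,B-AL_{11}\ \ \ -AL_{12}\,]=[B\ \ A]\begin{bmatrix}I_d&0\\-L_{11}&-L_{12}\end{bmatrix}. \tag{9}
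$$

Both $G$ and $[B\ \ A]$ are invertible, and the last matrix has rank $d+\operatorname{rank}(L_{12})$. □

Two companion results of [1] follow from the same formulas.

1. *Column spans.* If $L_{12}=0$, then (9) gives $\mathcal R(\hat H)=\mathcal R(B-AL_{11})$. The block $L_{11}$ is a contraction, and every contraction of that size occurs, by taking the other blocks zero. The column spans of the solutions of (1) are therefore exactly the spaces $\mathcal R(B-AM)$ with $\|M\|\le1$.

2. *Central approximant.* The choice $L=0$ gives $\hat H=B'\Theta_{22}^{-1}$, of rank $d$. Here (4) is strict for $x\ne0$, so $\|H-\hat H\|<\varepsilon$ whenever $\varepsilon>0$.

## 4. Singular values equal to the tolerance

Identity (8) does not depend on the form of $A'$ and $B'$. The same argument therefore covers the case excluded so far.

**THEOREM 4.1.** *Let $\varepsilon>0$, and let $H:m\times n$ have $d$ singular values larger than $\varepsilon$ and $k$ equal to $\varepsilon$. Then some $J$-unitary $\Theta$ satisfies*

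$$
[\varepsilon I_m\ \ H]\,\Theta=[A'\ \ B'],\qquad A'=[A\ \ C\ \ 0_{m\times d}],\quad B'=[B\ \ C\ \ 0_{m\times(n-d-k)}],
$$

*with $B:m\times d$, $C:m\times k$, and $[A\ \ B\ \ C]$ square and invertible. For any such $\Theta$, formula (6) is a bijection from the contractions of the form*

$$
L=\begin{bmatrix}L_{11}&0&0\\0&I_k&0\\L_{31}&0&L_{33}\end{bmatrix} \tag{10}
$$

*onto the solutions of (1). The block rows have sizes $m-d-k,\ k,\ d$, and the block columns have sizes $d,\ k,\ n-d-k$.*

*Proof.* In the proof of theorem 3.1, omit the rotation whenever $\sigma_i=\varepsilon$. The untouched columns $\varepsilon u_i$ form the two copies of $C$, and a permutation of the first $m$ columns gives the factorization.

As before, (8) shows that (6) maps the contractions bijectively onto the ball $\|H-\hat H\|\le\varepsilon$. For an arbitrary contraction $L$, partitioned as stated,

$$
\hat HG=[B\ \ A\ \ C]\begin{bmatrix}I_d&0&0\\-L_{11}&-L_{12}&-L_{13}\\-L_{21}&I_k-L_{22}&-L_{23}\end{bmatrix}.
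$$

This has rank $d$ if and only if $L_{22}=I_k$ and $L_{12},L_{13},L_{23}$ vanish. Every row and column of a contraction has norm at most 1, so $L_{22}=I_k$ also forces $L_{21}=0$ and $L_{32}=0$. This is the form (10). □

If $\sigma_d>\sigma_{d+1}>0$, the choice $\varepsilon=\sigma_{d+1}$ yields all *best* rank $d$ approximants in the 2-norm. Indeed, theorem 3.2, applied with tolerances slightly below $\sigma_{d+1}$, shows that no matrix of rank $d$ is closer to $H$.

## 5. Conclusions

When no singular value equals $\varepsilon$, van der Veen's parametrization follows from two facts: a $J$-unitary matrix permutes the contractions, and the last factor in (9) is block triangular. The resulting identity (2) also determines the rank of every other matrix within distance $\varepsilon$ of $H$. For $\varepsilon>0$, singular values equal to $\varepsilon$ only add a fixed identity block to the parameter.
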